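\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\XX}{\mathcal{X}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{Span}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\begin{document}
\title{Discrete-time affine LPV systems: a short proof of two criteria for realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the existence theorems of
Petreczky, Merc\`ere and T\'oth for discrete-time affine LPV systems with
zero initial state. If the scheduling set spans $\RR^D$, an input-output
map is realizable exactly when it has a convolution representation and
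its Hankel-matrix has finite rank, and this rank is the minimal dimension.
If the scheduling set has non-empty interior, a scalar map with a
convolution representation is realizable exactly when it satisfies an
affine polynomial input-output equation. Both criteria are read off from
one vector space, spanned by the tails of the impulse responses. No
reduction to switched systems and no limit argument is needed. The proof
also shows that, in the setting of the second criterion, an equation of
order $n$ bounds the minimal dimension by $D+\cdots+D^n$.
\end{abstract}

\section{Introduction}
This paper revisits the existence of state-space realizations for
discrete-time affine linear parameter-varying systems (\emph{ALPVs})
started at the zero state. Petreczky, Merc\`ere and T\'oth \cite{PMT}
answered two questions about an input-output map.
\begin{itemize}
\item Does its Hankel-matrix decide whether an ALPV realizes it, and with
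how many states?
\item Can realizability be recognized from a difference equation in the
inputs and outputs?
\end{itemize}
The first answer is their main result on existence
\cite[Theorem 4]{PMT}. The second is \cite[Theorem 6]{PMT}, which builds
on the first and has the longest proof in that paper. We prove both from
the definitions.
\begin{itemize}
\item Let the scheduling set span $\RR^D$. A map is realizable if and only
if it has a convolution representation and a Hankel-matrix of finite rank.
The rank is the dimension of every minimal realization
(Theorem~\ref{th:rank}).
\item Let the scheduling set have non-empty interior. A scalar map with a
convolution representation is realizable if and only if it satisfies an
affine polynomial equation. For such a map, an equation of order $n$ gives
a realization with at most $D+\cdots+D^n$ states (Theorem~\ref{th:eq}).
\end{itemize}

\textbf{Motivation and novelty.}
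The delicate implication leads from an equation to a realization. The
leading coefficient of the equation may vanish for some scheduling
sequences, so the equation cannot always be solved for the latest output.
The proof in \cite{PMT} looks for a finite spanning set of the row space
of the Hankel-matrix. It divides by the leading coefficient on a dense
set, approximates the remaining sequences, and shows that
finite-dimensional function spaces are closed under pointwise limits.
Three further lemmas extend the equation to all scheduling values, remove
and restore its input terms, and identify an auxiliary space with the row
space.

We use the column space and show that a linear map on it is injective.
Each element of this space is a response to zero input. At the first time
at which that response is not identically zero, it is a non-zero
polynomial in the scheduling values. If this time came after the first $n$
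steps, the equation would say that a product of two non-zero polynomials
is zero. So the first $n$ steps determine the response, and the space is
finite dimensional. This replaces the division, the approximation and the
closure argument. The same space is the state space of a minimal
realization, so nothing has to be translated between the two criteria.

\textbf{Relationship with existing work.}
The rank criterion is derived in \cite{PMT,PTM} from the realization
theory of linear switched systems, for which see \cite{PBS}. The recent
account \cite[\S IV-B]{PORD} passes instead to state-linear systems and
invokes a theorem of Sontag \cite{Son79}. Behind these reductions is the
shift construction for recognizable series, which goes back to
Sch\"utzenberger \cite{Sch} and Fliess \cite{Fli}. Our proof of
Theorem~\ref{th:rank} is that classical construction, applied directly to
multilinear maps. Its gain is the removal of the intermediate system
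classes; we claim no new idea for the construction itself.

The link between affine equations and state-affine realizations is due to
Sontag \cite{Son79,SonBook}, and the proof of \cite[Theorem 6]{PMT} adapts
his approach. From \cite{PMT} we keep the idea of producing an equation by
linear dependence over the field of rational functions. What we replace is
the proof of the converse, by Lemma~\ref{lem:bound}. That lemma follows
the textbook principle that a solution of a linear recurrence is fixed by
its initial values. No result from these references is used in our proofs.

\textbf{Outline.}
The systems are defined in \S\ref{sec:sys}, and the space of tails in
\S\ref{sec:tails}. The rank criterion is proved in \S\ref{sec:rank}.
Input-output equations are the subject of \S\ref{sec:eq}, whose two lemmas
are proved in the appendix.

\textbf{Notation.}
For a set $Z$, we write $Z^+$ for the non-empty finite sequences over $Z$,
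and $Z^k$ for those of length $k$. Juxtaposition is concatenation, and
$|\sigma|$ is the length of $\sigma$. Put $V=\RR^D$ and
$Q=\{1,\ldots,D\}$. We identify $q\in Q$ with the $q$th unit vector, so
that $Q\subseteq V$. For a signal $p$, put $p_{k:t}=p(k)\cdots p(t)$.

A map on sequences over $V$ is \emph{multilinear} if it is linear in each
entry of the sequence. Every vector-valued map on $Q^k$ has exactly one
multilinear extension to $V^k$. Expanding each entry in a spanning set
gives the following fact.
\begin{itemize}
\item[(M)] If $Z$ spans $V$, then each value of a multilinear map on $V^k$
is a linear combination of its values on $Z^k$. In particular, the map is
zero if it vanishes on $Z^k$.
\end{itemize}

\section{Discrete-time LPV systems}
\label{sec:sys}
We use the setting of \cite{PMT}, including its standing assumption.

\begin{Assumption}
\label{as:span}
The scheduling set $\PP\subseteq V$ spans $V$.
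\end{Assumption}

\begin{Definition}[ALPV]
An ALPV $\Sigma$ of dimension $d\ge0$ is a system
\begin{equation}
\label{eq:sys}
\begin{aligned}
x(t+1)&=A(p(t))x(t)+B(p(t))u(t),\\
y(t)&=C(p(t))x(t),
\end{aligned}
\end{equation}
with $x(t)\in\RR^d$, $u(t)\in\RR^m$, $y(t)\in\RR^r$ and $p(t)\in\PP$,
where $A,B,C$ are linear matrix-valued maps on $V$. Thus
$A(p)=\sum_{q\in Q}p_qA_q$, and likewise for $B$ and $C$.
\end{Definition}

Let $\UU=\PP\times\RR^m$. An \emph{input-output map} is any map
$f:\UU^+\to\RR^r$. Its value at
\begin{equation}
\label{eq:w}
w=(p(0),u(0))\cdots(p(t),u(t))
\end{equation}
is regarded as the output at time $t$.

\begin{Definition}[Realization]
$\Sigma$ \emph{realizes} $f$ if, for $x(0)=0$ and every $w$ as in
\eqref{eq:w}, its output $y(t)$ equals $f(w)$. A realization of $f$ is
\emph{minimal} if no realization of $f$ has smaller dimension.
\end{Definition}

For vectors $z_1,\ldots,z_k\in V$ define the multilinear maps
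\begin{align*}
R(z_1\cdots z_k)&=A(z_k)\cdots A(z_2)B(z_1),\\
O(z_1\cdots z_k)&=C(z_k)A(z_{k-1})\cdots A(z_1),\\
S_\Sigma(z_1\cdots z_k)&=C(z_k)R(z_1\cdots z_{k-1}).
\end{align*}
Here $R(z)=B(z)$ and $O(z)=C(z)$, while $S_\Sigma$ is defined for $k\ge2$
only. For all $\sigma,\pi\in V^+$ we have
\begin{equation}
\label{eq:fact}
S_\Sigma(\sigma\pi)=O(\pi)R(\sigma).
\end{equation}
Iterating \eqref{eq:sys} from a time $\tau\le t$ gives
\begin{equation}
\label{eq:sol}
y(t)=O(p_{\tau:t})x(\tau)+\sum_{k=\tau}^{t-1}S_\Sigma(p_{k:t})u(k).
\end{equation}

\section{Relationship between impulse responses and the Hankel-matrix}
\label{sec:tails}
Formula \eqref{eq:sol} with $\tau=0$ and $x(0)=0$ shows what form a
realizable map must have.

\begin{Definition}[Convolution representation]
The map $f$ has a \emph{generalized convolution representation (GCR)} if
there is a multilinear $\RR^{r\times m}$-valued map $S^f$ on the sequences
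over $V$ of length at least two such that, for all $w$ as in \eqref{eq:w},
\begin{equation}
\label{eq:gcr}
f(w)=\sum_{k=0}^{t-1}S^f(p_{k:t})u(k).
\end{equation}
\end{Definition}

This is \cite[Definition 10]{PMT}, where $S^f$ is given on words over $Q$
and its multilinear extension is written out. By the \emph{impulse}
$u\in\RR^m$ we mean the input that equals $u$ at time $0$ and is zero
afterwards.

\begin{Lemma}
\label{lem:gcr}
A map $f$ has at most one GCR. An ALPV $\Sigma$ realizes $f$ if and only
if $f$ has a GCR with $S^f=S_\Sigma$.
\end{Lemma}
\begin{IEEEproof}
The response to the impulse $u$ at time $t\ge1$ is $S^f(p_{0:t})u$. So $f$
determines $S^f$ on $\PP^{t+1}$, and by (M) on $V^{t+1}$. The second
statement follows by comparing \eqref{eq:sol} with \eqref{eq:gcr}.
\end{IEEEproof}

\begin{Definition}[Hankel-matrix]
Let $f$ have a GCR. Its \emph{Hankel-matrix} $H_f$ has the block $S^f(sv)$
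in block row $v\in Q^+$ and block column $s\in Q^+$. Its rank is the
dimension of the span of its columns.
\end{Definition}

In \cite[Definitions 13 and 15]{PMT} the same blocks are grouped into
Markov-parameters, by splitting off the first letter of $s$ and the last
letter of $v$. This only fixes an order of the rows and columns, and does
not affect the rank.

\begin{Definition}[Tails]
Let $f$ have a GCR. For $\sigma\in V^+$ and $u\in\RR^m$, the \emph{tail}
$h_{\sigma,u}:V^+\to\RR^r$ is the multilinear map
\[
h_{\sigma,u}(\pi)=S^f(\sigma\pi)u.
\]
The linear span of all tails is denoted by $\XX_f$.
\end{Definition}

A tail describes how an impulse response continues once the scheduling
values $\sigma$ have been applied.

\begin{Lemma}
\label{lem:tails}
Let $f$ have a GCR. The tails with $\sigma\in\PP^+$ span $\XX_f$, and
$\dim\XX_f=\rank H_f$.
\end{Lemma}
\begin{IEEEproof}
The tail $h_{\sigma,u}$ is multilinear in $\sigma$ and linear in $u$.
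Hence (M) gives the first claim. It also shows that $\XX_f$ is spanned by
the tails with $\sigma\in Q^+$ and $u$ a unit vector. Their restrictions
to $Q^+$ are the columns of $H_f$, and restriction to $Q^+$ is injective
on multilinear maps.
\end{IEEEproof}

\section{Kalman-style realization theory}
\label{sec:rank}
We can now prove \cite[Theorem 4]{PMT}.

\begin{Theorem}[Existence]
\label{th:rank}
Under Assumption~\ref{as:span}, an input-output map $f$ is realized by
some ALPV if and only if it has a GCR and $\rank H_f<\infty$. In that case
its minimal realizations have dimension $\rank H_f$.
\end{Theorem}
\begin{IEEEproof}
Let $\Sigma$ be a realization of dimension $d$. By Lemma~\ref{lem:gcr} and
\eqref{eq:fact}, $f$ has a GCR and
\begin{equation}
\label{eq:tail}
h_{\sigma,u}=O(\cdot)R(\sigma)u.
\end{equation}
So $\XX_f$ lies in the span of the $d$ columns of $O(\cdot)$, and
$\rank H_f\le d$ by Lemma~\ref{lem:tails}.

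Conversely, let $f$ have a GCR and let $\dim\XX_f=\rank H_f$ be finite.
For $z\in V$ and $h\in\XX_f$ put
\begin{equation}
\label{eq:shift}
\begin{gathered}
(A(z)h)(\pi)=h(z\pi),\\
B(z)u=h_{z,u},\qquad C(z)h=h(z).
\end{gathered}
\end{equation}
These linear operators depend linearly on $z$. Since
$A(z)h_{\sigma,u}=h_{\sigma z,u}$, the operator $A(z)$ maps $\XX_f$ into
itself. In a basis of $\XX_f$ we therefore have an ALPV $\Sigma_f$ of
dimension $\rank H_f$. It satisfies $R(\sigma)u=h_{\sigma,u}$, whence
\[
S_{\Sigma_f}(\sigma z)u=C(z)h_{\sigma,u}=S^f(\sigma z)u.
\]
By Lemma~\ref{lem:gcr}, $\Sigma_f$ realizes $f$. Its dimension meets the
lower bound of the first paragraph.
\end{IEEEproof}

The description of minimal systems in \cite[Theorem 2]{PMT} is a
by-product, which is not needed later. Call $\Sigma$ \emph{reachable} if
the states reached from zero span $\RR^d$, and \emph{observable} if
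distinct initial states give distinct input-output maps.

\begin{Corollary}[Minimality]
Under Assumption~\ref{as:span}, a realization $\Sigma$ of $f$ is minimal
exactly when it is reachable and observable. Any two minimal realizations
of $f$ differ by a constant linear change of state coordinates.
\end{Corollary}
\begin{IEEEproof}
Put $\Omega x=O(\cdot)x$ and
$W=\Span\{R(\sigma)u\mid\sigma\in V^+,u\in\RR^m\}$. By \eqref{eq:sys},
\eqref{eq:sol} and (M), reachability means $W=\RR^d$, and observability
means that $\Omega$ is injective. By \eqref{eq:tail}, $\Omega W=\XX_f$. So
the two properties together are equivalent to $\dim\XX_f=d$, that is, to
minimality. In that case $\Omega:\RR^d\to\XX_f$ is bijective. It carries
$\Sigma$ to $\Sigma_f$, because $O(\pi)A(z)=O(z\pi)$,
$O(\pi)B(z)=S^f(z\pi)$ and $O(z)=C(z)$.
\end{IEEEproof}

\section{Input-output equations for ALPVs}
\label{sec:eq}
As in \cite[\S V]{PMT}, we now take $r=1$; several outputs are treated in
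Remark~\ref{rem:multi}. Given $w$ as in \eqref{eq:w}, write $y(k)$ for the
value of $f$ on the first $k+1$ entries of $w$.

\begin{Definition}[Input-output equation]
The map $f$ satisfies an \emph{affine polynomial equation of order $n$}
if, for all $w$ with $t>n$ and with $\tau=t-n$,
\begin{equation}
\label{eq:io}
\sum_{j=0}^{n}a_j(p_{\tau:t})y(\tau+j)
=\sum_{j=0}^{n-1}b_j(p_{\tau:t})u(\tau+j).
\end{equation}
Here the $a_j$ are fixed polynomials on $V^{n+1}$, the $b_j$ are fixed
rows of $m$ such polynomials, and $a_n$ is not the zero polynomial.
\end{Definition}

In the notation of \cite[Definitions 17 and 18]{PMT}, $a_j=Q_{n-j}$ and
$b_j=-(L_{n-j,1},\ldots,L_{n-j,m})$.

\begin{Theorem}
\label{th:eq}
Let $\PP$ have non-empty interior in $\RR^D$, and let $f:\UU^+\to\RR$ have
a GCR. Then some ALPV realizes $f$ if and only if $f$ satisfies an affine
polynomial equation. A realization of dimension $d$ gives an equation of
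order at most $d$. An equation of order $n$ gives a realization of
dimension at most $\sum_{k=1}^nD^k$.
\end{Theorem}

The equivalence is \cite[Theorem 6]{PMT}, stated there for open $\PP$. We
use one lemma for each direction.

\begin{Lemma}
\label{lem:bound}
Under the hypotheses of Theorem~\ref{th:eq}, let $f$ satisfy an equation
of order $n$. If $h\in\XX_f$ vanishes on all sequences of length at most
$n$, then $h=0$.
\end{Lemma}

\begin{Lemma}
\label{lem:elim}
If $f:\UU^+\to\RR$ has a realization of dimension $d$, then it satisfies
an equation of order at most $d$.
\end{Lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:eq}]
One direction is Lemma~\ref{lem:elim}. For the other,
Lemma~\ref{lem:bound} says that restriction to $V^1\cup\cdots\cup V^n$ is
injective on $\XX_f$. The multilinear forms on $V^k$ make up a space of
dimension $D^k$. Hence $\rank H_f=\dim\XX_f\le\sum_{k=1}^nD^k$, and
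Theorem~\ref{th:rank} applies.
\end{IEEEproof}

\begin{Remark}[Sharpness]
For $n\ge1$, the bound $\sum_{k=1}^nD^k$ is attained with $m=D^n$ inputs.
Index the inputs by $v\in Q^n$. Put $S^f(1v)u=u_v$, and let $S^f$ vanish
on all other words over $Q$. Then $y(t)=S^f(p_{t-n:t})u(t-n)$ for
$t\ge n$, which is an equation of order $n$. If $v=v'v''$ with $v''$
non-empty, the column of $H_f$ for the word $1v'$ and the input $v$ is the
indicator of the row $v''$. Every word of length $1,\ldots,n$ occurs as
such a $v''$, so $\rank H_f\ge\sum_{k=1}^nD^k$.
\end{Remark}

\begin{Remark}[Several outputs]
\label{rem:multi}
Let $f=(f_1,\ldots,f_r)$ have a GCR. The space $\XX_f$ embeds in
$\XX_{f_1}\oplus\cdots\oplus\XX_{f_r}$ and projects onto each summand. So,
if $\PP$ has non-empty interior, $f$ is realizable if and only if each
$f_i$ satisfies an affine polynomial equation.
\end{Remark}

\section{Conclusion}
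Under their respective hypotheses, both existence criteria of \cite{PMT}
say that the space of tails is finite dimensional. A realization bounds
its dimension by the number of states. An equation bounds it because the
first $n$ steps determine each of its elements. Once the space is finite
dimensional, the shift on it is a minimal realization.

\appendices
\section{Technical proofs}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:bound}]
Let $k>n$, $z_1,\ldots,z_k\in\PP$ and $\sigma\in\PP^+$. Apply
\eqref{eq:io} to the impulse $u$ and the scheduling sequence
$\sigma z_1\cdots z_k$. The final time is $t=|\sigma|+k-1>n$. Thus
$\tau\ge1$, the right-hand side vanishes, and $h=h_{\sigma,u}$ satisfies
\begin{equation}
\label{eq:hom}
\sum_{j=0}^{n}a_j(z_{k-n}\cdots z_k)\,h(z_1\cdots z_{k-n+j})=0.
\end{equation}
The coefficients do not depend on $\sigma$ or $u$. By
Lemma~\ref{lem:tails}, \eqref{eq:hom} therefore holds for every
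$h\in\XX_f$.

Now let $h\in\XX_f$ be non-zero, and let $k$ be the least length such that
$h$ is not identically zero on $V^k$. If $k>n$, then \eqref{eq:hom}
reduces to
\[
a_n(z_{k-n}\cdots z_k)\,h(z_1\cdots z_k)=0\quad\text{on }\PP^k.
\]
Both factors are non-zero polynomials, so their product is a non-zero
polynomial. It cannot vanish on $\PP^k$, which has non-empty interior.
Hence $k\le n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:elim}]
Let $\Sigma$ be the realization, and let $z_0,\ldots,z_d$ be vectors of
$D$ indeterminates each. The $d+1$ rows $O(z_0\cdots z_j)$, $0\le j\le d$,
have $d$ entries, so they are linearly dependent over the field of
rational functions. Clearing denominators and dropping trailing zero
coefficients, we get $n\le d$ and polynomials $a_0,\ldots,a_n$ with
\begin{equation}
\label{eq:dep}
\sum_{j=0}^{n}a_jO(z_0\cdots z_j)=0,\qquad a_n\ne0.
\end{equation}
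The rows in \eqref{eq:dep} do not involve $z_{n+1},\ldots,z_d$. Give these
variables real values for which $a_n$ remains a non-zero polynomial. The
$a_j$ then depend on $z_0,\ldots,z_n$ only.

Put $z_j=p(\tau+j)$, multiply formula \eqref{eq:sol} for $y(\tau+j)$ by
$a_j$, and sum over $j=0,\ldots,n$. The state $x(\tau)$ cancels by
\eqref{eq:dep}. What remains is \eqref{eq:io}, with
$b_i=\sum_{j=i+1}^{n}a_jS_\Sigma(z_i\cdots z_j)$.
\end{IEEEproof}

\end{document}
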